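\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\ko}{\kappa_{\mathrm{old}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf The Exact Worst-Case Error of Finite-Depth Policy Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The response of a locally optimal policy to a change in another agent's
behavior is governed by a policy Hessian and a mixed derivative. Shi,
Shishika, and Wang approximate both by differentiating only the first few
stages of an episode. Without discounting, their error bounds grow as $H^3$
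in the horizon $H$. We determine the worst-case error exactly, for every
depth, horizon and discount factor, in terms of the radius of a ball on
which second derivatives are bounded in total variation. At radius zero the
formula returns their bounds, which are therefore optimal when nothing more
is known. For every positive radius, the worst-case errors at a fixed depth
are at most of order $H^2\ln H$. We identify the leading constants and show
that the logarithm cannot be removed. No bound on the Fisher information is
assumed. Instead, nonnegativity of probabilities forces every score to lie
below one explicit Pareto-tailed law in the convex order. No estimator with
the same depth improves the worst case by more than a factor of four. The
resulting sensitivity guarantee also covers critic and sampling errors.
\end{abstract}

\section{Introduction}

A policy tuned against one partner or opponent is rarely optimal against the
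next. When the other agent is described by a parameter, the implicit
function theorem predicts the required correction from two matrices, the
Hessian of the return and its mixed derivative. Both collect a contribution
from every pair of stages. Shi, Shishika, and Wang~\cite{ssw} keep the pairs
that lie in the first $\T$ stages and summarize the rest of the episode by a
fixed critic. Their main theorem bounds the error by adding the magnitudes
of all omitted terms. Most of these terms are products of mean-zero scores,
so they may cancel. This paper determines how much cancellation
total-variation bounds can guarantee.

The answer comes from positivity. If an action has a small probability and a
large derivative, its probability must bend quickly to avoid becoming
negative. A curvature bound near the reference policy therefore limits the
tail of the score, although it does not limit its variance.

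\textit{Literature review}:
The closest result is~\cite[Theorem~1]{ssw}. For the untruncated Hessian,
the smoothness lemma of Agarwal et al.~\cite{aklm} gives order
$(1-\gamma)^{-3}$ from total-variation bounds on the first two policy
derivatives. Papini et al.~\cite{ppr} obtain the same order from moment
bounds on the score and its derivative. Yuan et al.~\cite{ygl} reduce it to
$(1-\gamma)^{-2}$ by using the orthogonality of scores at different stages.
Their argument needs a second-moment bound, which our assumptions do not
provide. Likelihood-ratio formulas for higher derivatives are standard;
see~\cite{tang}. Lobel and Parr~\cite{lp} give an optimally tight bound for
a different quantity, the error in the simulation lemma.

Several tools used below are classical. Bounding a first derivative through
positivity and curvature is the idea of Glaeser's inequality~\cite{glaeser}.
The normalization $\sqrt{n\ln n}$ is familiar from location families whose
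Fisher information diverges logarithmically~\cite{ih}. We also use
successive replacement in the convex order (see~\cite{ss} and, for a recent
statement, \cite{dp}) and decoupling by a random partition~\cite{dlpg}. What
is new here is the extremal score law, its realization by an interactive
decision process, and the resulting exact error.

\textit{\textbf{Contributions}}:
(i) \textit{Exact truncation error.} Theorem~\ref{th:exact} gives the
worst-case errors of both matrices. They never exceed the bounds
of~\cite{ssw}, and they are strictly smaller once the policy has bounded
curvature on some ball, apart from trivial horizons.
(ii) \textit{Sharp rates.} With $h$ the effective remaining horizon,
Theorem~\ref{th:rates} improves the factor $h^2(h+\T)$ of~\cite{ssw} to
$h^{3/2}(h+\T)^{1/2}$ up to logarithms when both radii are positive. It also
gives the leading constants.
(iii) \textit{Consequences.} We prove a lower bound for all depth-limited
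estimators and a sensitivity bound that allows an inexact critic and
finitely many samples.

\section{Problem Formulation}

\subsection{Interactive-Agent Model}
We use the model of~\cite{ssw}. The state space is standard Borel and both
agents have finitely many actions. In state $s$ the learner draws
$a\sim\pi_\theta(\cdot\mid s)$, and a fixed kernel produces an intermediate
state $\tilde s$. The other agent draws its action from
$\psi(\cdot\mid\tilde s;\kappa)$, and a second fixed kernel produces $s'$.
Let $P_\kappa(ds'\mid s,a)$ be the resulting transition law. With
$s_0\sim\rho_0$, $r_t=r(s_t,a_t,s_{t+1})$ and $\gamma\in(0,1]$, the return is
\[
J(\theta;\kappa)=\E_{\theta,\kappa}\sum_{t=0}^{H-1}\gamma^t r_t,
\qquad \theta\in\mathbb R^{d_\theta},\ \kappa\in\mathbb R^{d_\kappa}.
\]
Derivatives and expectations are taken at a reference point
$(\theta^\star,\ko)$ unless stated otherwise. Put
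$\bH=\nabla^2_{\theta\theta}J$ and $\bM=\nabla^2_{\theta\kappa}J$. We write
$\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_1$ for the total
variation norm, so that a probability measure has norm one.

\begin{assumption}[Regularity]\label{as:reg}
Near the reference point, $\pi_\theta$ is $C^2$, the probability kernel
$P_\kappa$ is differentiable, and $\nabla_\theta J$ is $C^1$. Derivatives
may be passed through the integrals defining the return. At the reference
point, $\nabla_\theta J=0$ and $\bH\prec0$.
\end{assumption}

\begin{assumption}[Bounds at the Reference Point]\label{as:point}
There are positive constants such that $|r|\le R$ and, for all $s,a$ and all
unit directions $u$ in $\theta$ and $v$ in $\kappa$,
\begin{gather*}
\|\partial_u\pi(\cdot\mid s)\|_1\le C_\theta,\qquad
\|\partial_u^2\pi(\cdot\mid s)\|_1\le C_{\theta\theta},\\
\|\partial_vP(\cdot\mid s,a)\|_1\le C_\kappa .
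\end{gather*}
\end{assumption}

The assumptions of~\cite{ssw} imply these, and the derivative bounds
coincide when $d_\theta=1$. The next condition records how far from the
reference point the curvature is controlled.

\begin{assumption}[Curvature Radii]\label{as:ball}
For all $s,a$ and unit $u,v$, the curves
\begin{align*}
x&\mapsto\pi_{\theta^\star+xu}(\cdot\mid s), & |x|&<\varrho_\theta,\\
x&\mapsto P_{\ko+xv}(\cdot\mid s,a), & |x|&<\varrho_\kappa,
\end{align*}
consist of probability measures and are $C^2$ in total variation. Their
second derivatives have norms at most $L_\theta$ and $L_\kappa$,
respectively. Here $\varrho_\theta,\varrho_\kappa\in[0,\infty]$,
$L_\theta\ge C_{\theta\theta}$ and $L_\kappa\ge0$. We take
$\varrho_\kappa<\infty$ if $L_\kappa=0$.
\end{assumption}

A zero radius is allowed and imposes nothing. On a finite state space,
continuity gives some $\varrho_\theta>0$ for every
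$L_\theta>C_{\theta\theta}$. A curvature bound for $\psi$ implies the same
bound for $P_\kappa$, since marginalization does not increase total
variation.

\subsection{Finite-Depth Sensitivity}
The local maximizer moves with $\kappa$ at the rate $\bS=-\bH^{-1}\bM$. For
a depth $1\le\T\le H$, let $V_\T$ be the reference value function at stage
$\T$. The estimates $\widehat\bH^{(\T)}$ and $\widehat\bM^{(\T)}$
of~\cite{ssw} are the corresponding second derivatives of
\begin{equation}\label{eq:frozen}
\E_{\theta,\kappa}\Big[\sum_{t<\T}\gamma^tr_t+\gamma^\T V_\T(s_\T)\Big],
\end{equation}
with $V_\T$ held fixed. Equivalently, all stages from $\T$ on are run at the
reference parameters. As in~\cite{ssw}, the critic and the expectation over
$\rho_0$ are exact; Section~\ref{sub:sens} removes both idealizations.
Theorem~1 of~\cite{ssw} bounds the two errors by
\begin{align*}
\eta_\bH&=R\sum_{n=\T+1}^H\gamma^{n-1}(n-\T)
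  \big[C_{\theta\theta}+(n+\T-1)C_\theta^2\big],\\
\eta_\bM&=RC_\theta C_\kappa\sum_{n=\T+1}^H\gamma^{n-1}(n^2-\T^2).
\end{align*}

\subsection{Problem of Interest}
\begin{problem}[Worst-Case Truncation Error]
Fix $H$, $\gamma$, $\T$ and the constants in
Assumptions~\ref{as:point}--\ref{as:ball}. Find the suprema of
$\|\widehat\bH^{(\T)}-\bH\|_2$ and $\|\widehat\bM^{(\T)}-\bM\|_2$ over all
models satisfying Assumptions~\ref{as:reg}--\ref{as:ball}.
\end{problem}

\section{Method}
We first write the omitted terms as polynomials in the scores. We then
replace the scores by independent copies of an extremal random variable. The
four lemmas of this section are proved in the Appendix.

\subsection{Score Decomposition}
Fix unit directions $u,v$ and define the scores
\[
z_t=\frac{\partial_u\pi(a_t\mid s_t)}{\pi(a_t\mid s_t)},\qquad
y_t=\frac{d\,\partial_vP(\cdot\mid s_t,a_t)}{dP(\cdot\mid s_t,a_t)}(s_{t+1}).
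\]
They exist because a nonnegative differentiable function has zero derivative
wherever it vanishes. In the order $z_0,y_0,z_1,y_1,\dots$, each score has
conditional mean zero. Its conditional absolute mean is at most $C_\theta$
or $C_\kappa$, so products of distinct scores are integrable. For
$0\le\T<n$, with indices starting at zero, let
\[
\Phi_{\T,n}(z)=\!\!\sum_{\substack{i\ne j\\ \T\le\max(i,j)<n}}\!\!\!z_iz_j,
\quad
\Psi_{\T,n}(z,y)=\!\!\sum_{\T\le\max(i,j)<n}\!\!\!z_iy_j .
\]
Both sums run over ordered pairs. Given a bounded function $f$ of the first
$n$ transitions, put $F=\E_{\theta,\kappa}f$. Let $F^{(\T)}$ be the same
expectation with all stages from $\T$ on run at the reference parameters.

\begin{lemma}[Omitted Terms]\label{lem:omit}
We have
\begin{align*}
\partial_u^2(F-F^{(\T)})&=\Delta+\E[f\,\Phi_{\T,n}(z)],\\
\partial_u\partial_v(F-F^{(\T)})&=\E[f\,\Psi_{\T,n}(z,y)],
\end{align*}
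where $|\Delta|\le\|f\|_\infty(n-\T)C_{\theta\theta}$. If the reference
policy is positive, then $\Delta=\E[f\sum_{t=\T}^{n-1}\nu_t]$ with
$\nu_t=\partial_u^2\pi(a_t\mid s_t)/\pi(a_t\mid s_t)$.
\end{lemma}

\subsection{The Extremal Score Law}
Let $C>0$, $L\ge0$ and $\varrho>0$, with $\varrho<\infty$ if $L=0$. Set
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau&=\min\{\varrho,\sqrt{2/L},\,C/L\},\\
w&=\min\{1-L\tau^2/2,\ \tau(C-L\tau)\}.
\end{aligned}
\end{equation}
Define $\Lambda(C,L,\varrho)$ as the law of a symmetric variable $\zeta$
whose absolute value has
\begin{itemize}
\item density $Lx^{-3}$ on $(1/\tau,\infty)$, of total mass $L\tau^2/2$;
\item an atom of mass $w$ at $1/\tau$;
\item all remaining mass at zero.
\end{itemize}
Then $0<\E|\zeta|=L\tau+w/\tau\le C$, and $w>0$ only if $\tau=\varrho$. The
variance is infinite whenever $L>0$. We write $z\le_{\rm cx}\zeta$ if
$\E\phi(z)\le\E\phi(\zeta)$ for every convex Lipschitz function $\phi$.

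\begin{lemma}[Score Domination]\label{lem:dom}
Let $p_x$, $|x|<\varrho$, be a curve of probability measures that is $C^2$
in total variation, with $\|\dot p_0\|_1\le C$ and $\|\ddot p_x\|_1\le L$.
Under $p_0$, its score $z=d\dot p_0/dp_0$ satisfies
$z\le_{\rm cx}\zeta\sim\Lambda(C,L,\varrho)$.
\end{lemma}

The dominating law is itself a limit of admissible scores.

\begin{lemma}[Realization]\label{lem:real}
For every $k\ge2$ there is a curve $p_x$ as in Lemma~\ref{lem:dom}, on a
finite set with an involution $\iota$, such that $p_0>0$,
$p_x(\iota a)=p_{-x}(a)$, and $\ddot p_x=0$ for $|x|\le\tau/k$. As
$k\to\infty$, its score converges to $\zeta$ in law and in first absolute
moment.
\end{lemma}

\subsection{Stagewise Comparison}
For positive radii, take mutually independent variables
$\zeta_t\sim\Lambda(C_\theta,L_\theta,\varrho_\theta)$ and
$\omega_t\sim\Lambda(C_\kappa,L_\kappa,\varrho_\kappa)$. Put
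$X_n=\sum_{t<n}\zeta_t$, $Y_n=\sum_{t<n}\omega_t$, and
\[
K_\theta(n)=\E|X_n|,\qquad K_\kappa(n)=\E|Y_n|.
\]
With $m=n-\T$, define
\begin{align}
D_\bH(\T,n)&=mC_{\theta\theta}+\E|\Phi_{\T,n}(\zeta)|,\label{eq:DH}\\
D_\bM(\T,n)&=\E|X_nY_n-X_\T Y_\T|.\label{eq:DM}
\end{align}
Note that $X_nY_n-X_\T Y_\T=\Psi_{\T,n}(\zeta,\omega)$. At a zero radius we
use the following limiting values. The corresponding $K(n)$ is $nC_\theta$
or $nC_\kappa$. If $\varrho_\theta=0$, then
\begin{equation}\label{eq:DH0}
D_\bH(\T,n)=m\big[C_{\theta\theta}+(n+\T-1)C_\theta^2\big].
\end{equation}
If $\varrho_\kappa=0$, then
\begin{equation}\label{eq:DM0}
D_\bM(\T,n)=C_\kappa\big[\T K_\theta(m)+mK_\theta(n)\big].
\end{equation}
If $\varrho_\theta=0$, we use~\eqref{eq:DM0} with $\theta$ and $\kappa$
exchanged. When both radii vanish, either version equals
$C_\theta C_\kappa(n^2-\T^2)$.

\begin{lemma}[Stage Bounds]\label{lem:stage}
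For $0\le\T<n$ and any initial distribution,
\begin{align*}
\|\nabla^2_{\theta\theta}(F-F^{(\T)})\|_2&\le\|f\|_\infty D_\bH(\T,n),\\
\|\nabla^2_{\theta\kappa}(F-F^{(\T)})\|_2&\le\|f\|_\infty D_\bM(\T,n).
\end{align*}
The optimality conditions in Assumption~\ref{as:reg} are not needed here.
\end{lemma}

\section{Sensitivity Error Analysis}

\subsection{Exact Truncation Error}

\begin{theorem}[Exact Truncation Error]\label{th:exact}
Let $1\le\T\le H$. For $\bullet\in\{\bH,\bM\}$ put
\begin{equation}\label{eq:eps}
\varepsilon_\bullet=R\sum_{n=\T+1}^{H}\gamma^{n-1}D_\bullet(\T,n).
\end{equation}
(a) Under Assumptions~\ref{as:reg}--\ref{as:ball},
\[
\|\widehat\bH^{(\T)}-\bH\|_2\le\varepsilon_\bH,\qquad
\|\widehat\bM^{(\T)}-\bM\|_2\le\varepsilon_\bM .
\]
(b) Each bound equals the supremum of its left side over the models
satisfying these assumptions. Finite models with $d_\theta=d_\kappa=1$
suffice.\\
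(c) We have $\varepsilon_\bH\le\eta_\bH$ and $\varepsilon_\bM\le\eta_\bM$,
with equality if both radii vanish. Both inequalities are strict if
$\varrho_\theta>0$, $H\ge3$ and $\T<H$.
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:stage} to $f=r_{n-1}$ and sum over $n>\T$.
Rewards with $n\le\T$ are unaffected by truncation.

For (c), apply the triangle inequality to the monomials of $\Phi_{\T,n}$ and
$\Psi_{\T,n}$, or to the sums defining $K$. There are $m(n+\T-1)$ monomials
in $\Phi_{\T,n}$ and $n^2-\T^2$ in $\Psi_{\T,n}$, which gives $\eta_\bH$ and
$\eta_\bM$. If $\varrho_\theta>0$, then $\zeta_0\zeta_1<0$ with positive
probability. At $n=H\ge3$, this causes cancellation in
$(\zeta_0+\zeta_1)\zeta_{n-1}$, in $(\zeta_0+\zeta_1)\omega_{n-1}$, and in
$X_n$. This proves strictness.

We prove (b) in four steps. The first three assume positive radii.

\textit{Step 1: the model.} Let the reference point be $(0,0)$. A state is
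the string of actions played so far, of length at most $2H$, and each move
appends its action. In every state the other agent plays the curve of
Lemma~\ref{lem:real} for $(C_\kappa,L_\kappa,\varrho_\kappa)$.

Let $p_\theta$ be the curve for $(C_\theta,L_\theta,\varrho_\theta)$. With
its value of $\tau$, put $\delta=\tau/k$ and $q=C_{\theta\theta}\delta^2$,
and take $k$ large enough that $2q<1$. The learner plays $(1-2q)p_\theta$ on
the outcomes of that curve. It has two further actions $a_\pm$, fixed by
$\iota$, with probabilities $q\pm\chi(\theta)$, where
\[
\chi(\theta)=-\tfrac{q}{12}\big(1-\theta^2/\delta^2\big)_+^3 .
\]
The function $\chi$ is even and $C^2$, is supported in $[-\delta,\delta]$,
and satisfies $|\chi''|\le\chi''(0)=C_{\theta\theta}/2$. Since $\ddot p$
vanishes on that interval and $C_{\theta\theta}\le L_\theta$, the derivative
bounds in Assumptions~\ref{as:point}--\ref{as:ball} hold.

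At the reference point all actions are independent, and the next state
reveals them. As $k\to\infty$, the scores $z_t,y_t$ converge to
$\zeta_t,\omega_t$ in law and in first absolute moment. By Skorokhod's
representation and Scheff\'e's lemma, we may couple them, independently
across coordinates, so that they converge in $L^1$. Then $\Phi_{\T,n}(z)$
and $\Psi_{\T,n}(z,y)$ also converge in $L^1$.

\textit{Step 2: the rewards.} Rewards with $n\le\T$ are zero. For the mixed
derivative, take $r_{n-1}=R\sgn\Psi_{\T,n}(z,y)$ for $n>\T$. This is a
function of $s_n$, and Lemma~\ref{lem:omit} gives
\[
\bM-\widehat\bM^{(\T)}=R\sum_{n>\T}\gamma^{n-1}\E|\Psi_{\T,n}(z,y)|
\longrightarrow\varepsilon_\bM .
\]
For the Hessian, put $N_n=\sum_{t=\T}^{n-1}\nu_t$ and take instead
$r_{n-1}=R\sgn(N_n+\Phi_{\T,n}(z))$. Then
\[
\bH-\widehat\bH^{(\T)}=R\sum_{n>\T}\gamma^{n-1}\E|N_n+\Phi_{\T,n}(z)|.
\]
Each $\nu_t$ has absolute mean $C_{\theta\theta}$ and is nonzero with
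probability $2q\to0$. Restricting to the event that exactly one of them is
nonzero gives $\E|N_n|\ge mC_{\theta\theta}(1-2q)^{m-1}$. Also,
\[
|N_n+\Phi_{\T,n}|\ge|N_n|+|\Phi_{\T,n}|
-2|\Phi_{\T,n}|\mathbf 1\{N_n\ne0\}.
\]
The expectation of the last term tends to zero by uniform integrability.
Hence the lower limit of the Hessian error is at least $\varepsilon_\bH$.

\textit{Step 3: local optimality.} Applying $\iota$ to all actions of both
agents negates every $z_t$ and $y_t$ and fixes every $\nu_t$. It therefore
preserves both reward functions. Thus $J(\theta;\kappa)=J(-\theta;-\kappa)$,
and the gradient vanishes at the origin. Negating the rewards if necessary,
we have $\bH\le0$ without changing the size of the error.

With a small probability $\epsilon$, start instead in a separate copy of the
game whose only reward is $-R$ for playing $a_+$ at stage zero. This copy
has return $-R(q+\chi(\theta))$. Its gradient is zero, its Hessian is
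negative, and it has no truncation error. The combined model satisfies
Assumption~\ref{as:reg}, and its error is multiplied by $1-\epsilon$. Let
$\epsilon\to0$ and $k\to\infty$.

\textit{Step 4: zero radii.} A model that is admissible for a positive
radius is admissible for radius zero. For small $\varrho$,
equation~\eqref{eq:tau} gives $\E|\zeta|=C$, while
$\mathbb P(\zeta\ne0)\to0$ as $\varrho\to0$. In~\eqref{eq:DH}, restrict the
expectation to the event that exactly two $\zeta_t$ are nonzero. The lower
limit as $\varrho_\theta\to0$ is at least~\eqref{eq:DH0}. In~\eqref{eq:DM},
restrict it to the event that exactly one $\omega_t$ is nonzero. The lower
limit as $\varrho_\kappa\to0$ is at least~\eqref{eq:DM0}, and the case
$\varrho_\theta\to0$ is symmetric. The same restriction shows that
$K(n)\to nC$, so two zero radii are handled by successive limits.
\end{proof}

\smallskip
Thus $\eta_\bH$ and $\eta_\bM$ cannot be lowered using
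Assumptions~\ref{as:reg}--\ref{as:point} alone. The loss
in~\eqref{eq:eps} is also not specific to this estimator. Say that an
estimator \emph{has depth $\T$} if it uses only the model at the reference
parameters, together with the families $\pi_\theta$ and $P_\kappa$ at states
reachable before stage $\T$.

\begin{corollary}[All Depth-Limited Estimators]\label{cor:minimax}
Under Assumptions~\ref{as:reg}--\ref{as:ball}, every estimator of depth $\T$
has worst-case error at least $\varepsilon_\bH/4$ for $\bH$ and at least
$\varepsilon_\bM/4$ for $\bM$.
\end{corollary}

\begin{proof}
Let $\mathcal E$ be a model from Step~2, with small positive radii in place
of zero ones. Let $\mathcal E^\circ$ be obtained by freezing both agents at
the reference parameters from stage $\T$ on, and let $-\mathcal E^\circ$
have negated rewards. Consider two models that start with equal
probabilities in two disjoint components: $(\mathcal E,-\mathcal E^\circ)$
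and $(\mathcal E^\circ,-\mathcal E^\circ)$. The estimator cannot distinguish
them. The derivative of interest is half the truncation error of
$\mathcal E$ in the first model, and zero in the second. The estimator
therefore errs by at least a quarter of that error in one of them.

Both models are stationary by the symmetry in Step~3. In the Hessian case,
choose the sign of the rewards so that the truncation error is nonpositive.
In the mixed case, the rewards are odd under the other agent's involution,
so $J(\cdot;0)\equiv0$ in every component. In either case both Hessians are
nonpositive. Add the same small component from Step~3 to both models and
pass to the limit.
\end{proof}

\subsection{Dependence on Depth and Horizon}
For $\T<H$, let $h=\min\{H-\T,\lfloor(1-\gamma)^{-1}\rfloor\}$, with
$h=H-\T$ if $\gamma=1$. The symbol $\asymp$ denotes equality up to absolute
constant factors.

\begin{theorem}[Sharp Rates]\label{th:rates}
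(a) For all radii and $1\le\T<H$,
\begin{align*}
\varepsilon_\bH&\asymp R\gamma^\T h\,
 \big[hC_{\theta\theta}+K_\theta(h)K_\theta(h+\T)\big],\\
\varepsilon_\bM&\asymp R\gamma^\T h\,
 \big[K_\theta(h)K_\kappa(h+\T)+K_\theta(h+\T)K_\kappa(h)\big].
\end{align*}
(b) For either agent, if its radius is positive, then
\[
K(n)^2\le n\big[2C/\varrho+L(4+\ln n)\big].
\]
If also $L>0$, then $K(n)\sim\sqrt{Ln\ln n/\pi}$ as $n\to\infty$.\\
(c) Fix $\T$ and all constants, with $\gamma=1$ and $\varrho_\theta>0$. As
$H\to\infty$,
\begin{equation}\label{eq:asH}
\varepsilon_\bH\sim\frac{RL_\theta}{\sqrt{2\pi e}}\,H^2\ln H .
\end{equation}
If also $\varrho_\kappa>0$ and $L_\kappa>0$, then
\begin{equation}\label{eq:asM}
\varepsilon_\bM\sim\frac{R\sqrt{L_\theta L_\kappa}}{2\pi}\,H^2\ln H .
\end{equation}
The order of $\varepsilon_\bM$ is $H^2\sqrt{\ln H}$ if $\varrho_\kappa>0$
and $L_\kappa=0$. It is $H^{5/2}\sqrt{\ln H}$ if $\varrho_\kappa=0$.
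\end{theorem}

In the setting of (c), $\eta_\bH\sim RC_\theta^2H^3/3$ and
$\eta_\bM\sim RC_\theta C_\kappa H^3/3$. Both exponents therefore improve
even with no additional assumption on the other agent. The leading terms
in~\eqref{eq:asH} and~\eqref{eq:asM} do not depend on the radii or on the
first-derivative bounds.

\begin{proof}
(a) Each $K$ is nondecreasing by Jensen's inequality, and is subadditive.
Suppose first that the radii are positive, and let $m=n-\T$.

For $I\subset\{\T,\dots,n-1\}$, let $X_I=\sum_{t\in I}\zeta_t$, and let
$I^c$ be its complement in $\{0,\dots,n-1\}$. A uniformly random $I$
separates each pair occurring in $\Phi_{\T,n}$ with probability $1/2$. Thus
$\Phi_{\T,n}(\zeta)=4\E_I[X_IX_{I^c}]$, and independence gives
\begin{equation}\label{eq:up}
\E|\Phi_{\T,n}(\zeta)|\le4K_\theta(m)K_\theta(n).
\end{equation}
Next fix $I$ of size $\lceil m/2\rceil$. Reversing the signs of $\zeta_t$,
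$t\in I$, preserves the law of $\Phi_{\T,n}$ and changes its value by
$4X_IX_{I^c}$. Since $2|I|\ge m$ and $2|I^c|\ge n$,
\[
\E|\Phi_{\T,n}(\zeta)|\ge2K_\theta(|I|)K_\theta(|I^c|)
\ge\tfrac12K_\theta(m)K_\theta(n).
\]
For the mixed derivative, write
\[
X_nY_n-X_\T Y_\T=(X_n-X_\T)Y_n+X_\T(Y_n-Y_\T).
\]
The triangle inequality gives $D_\bM\le G$, where
$G=K_\theta(m)K_\kappa(n)+K_\theta(n)K_\kappa(m)$. Averaging over
$\zeta_0,\dots,\zeta_{\T-1}$ removes the second term, so
$D_\bM\ge K_\theta(m)K_\kappa(n)$. By symmetry, $D_\bM\ge G/2$. For zero
radii the same two-sided estimates follow directly
from~\eqref{eq:DH0} and~\eqref{eq:DM0}.

It remains to sum over $m$. Each function $g(m)=m$ or $g(m)=K(m)K'(m+\T)$,
with $K,K'\in\{K_\theta,K_\kappa\}$, is nondecreasing and satisfies
$g(km)\le k^2g(m)$. We claim that
\[
\frac{h\,g(h)}{8e}\le\sum_{m=1}^{H-\T}\gamma^{m-1}g(m)\le12\,h\,g(h).
\]
For the lower bound, keep the terms with $h/2\le m\le h$ and use
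$\gamma^{h-1}\ge1/e$. The upper bound is immediate if $h=H-\T$. Otherwise
$\gamma^h\le1/2$, and blocks of length $h$ give the factor
$\sum_{k\ge1}k^22^{1-k}=12$.

(b) Let $\bar\zeta_t=\zeta_t\mathbf 1\{|\zeta_t|\le\sqrt n/\tau\}$ and
$\bar X=\sum_{t<n}\bar\zeta_t$. Direct integration gives
\begin{align*}
\sigma_n^2&:=\E\bar X^2=n\big(w/\tau^2+\tfrac L2\ln n\big),\\
\ell_n&:=n\E|\zeta_0-\bar\zeta_0|=L\tau\sqrt n .
\end{align*}
Consequently,
\begin{equation}\label{eq:K}
K(n)\le\sigma_n+\ell_n .
\end{equation}
Squaring, and using $L\tau^2\le2$ and $w/\tau^2\le C/\varrho$, gives the
stated bound. If $L>0$, both $\ell_n$ and $\sqrt n/\tau$ are $o(\sigma_n)$.
By Lindeberg's theorem, $\bar X/\sigma_n$ converges in law to a standard
normal variable $Z$. The second moments all equal one, so the squares are
uniformly integrable. Hence $K(n)\sim\sigma_n\E|Z|=\sigma_n\sqrt{2/\pi}$.

(c) Expanding the products and using independence,
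\[
\E|\Phi_{0,n}(\zeta)-\Phi_{0,n}(\bar\zeta)|\le2\ell_n\sigma_n+\ell_n^2
=o(\sigma_n^2).
\]
Moreover, $\Phi_{0,n}(\bar\zeta)=\bar X^2-\sum_{t<n}\bar\zeta_t^2$. The last
sum has mean $\sigma_n^2$ and variance at most
$n\sigma_n^2/\tau^2=o(\sigma_n^4)$. It follows that
\[
\E|\Phi_{0,n}(\zeta)|\sim\sigma_n^2\,\E|Z^2-1|
\sim\frac{2L_\theta}{\sqrt{2\pi e}}\,n\ln n,
\]
because $\E|Z^2-1|=4/\sqrt{2\pi e}$. Replacing $\Phi_{0,n}$ by
$\Phi_{\T,n}$ changes the expectation by $O(1)$. Summing over $n$
proves~\eqref{eq:asH}.

For positive radii, $D_\bM(\T,n)=K_\theta(n)K_\kappa(n)+O(1)$, and (b)
gives~\eqref{eq:asM}. If $L_\kappa=0$, the $\omega_t$ are bounded, so
$K_\kappa(n)$ has order $\sqrt n$ by the central limit theorem. If
$\varrho_\kappa=0$, then $K_\kappa(n)=nC_\kappa$. Part (a) gives the
remaining two orders.
\end{proof}

\begin{remark}[Smoothness of the Return]
Suppose that the policy bounds in Assumption~\ref{as:point} hold for all
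$\theta$, as is usual in policy-gradient analysis. Then
$\varrho_\theta=\infty$ and $L_\theta=C_{\theta\theta}$.
Inequality~\eqref{eq:up} also holds at $\T=0$, so Lemma~\ref{lem:stage}
gives, for every $\theta$ and every horizon,
\[
\|\nabla^2_{\theta\theta}J\|_2\le
RC_{\theta\theta}\sum_{n\ge1}\gamma^{n-1}n\,(17+4\ln n).
\]
This has order $(1-\gamma)^{-2}\ln\frac{e}{1-\gamma}$, in place of the order
$(1-\gamma)^{-3}$ in~\cite{aklm}. \hfill$\square$
\end{remark}

\begin{remark}[Bounded Scores]
Replace the policy part of Assumption~\ref{as:ball} by $|z_t|\le b$ at the
reference point. Then Theorem~\ref{th:exact}(a)--(b) holds with
$\zeta_t\sim\Lambda(C_\theta,0,1/b)$. For the upper bound, apply
Lemma~\ref{lem:dom} to the line $p_0+x\dot p_0$, $|x|<1/b$. For the lower
bound, Step~1 with this law produces only the scores $0$ and $\pm b$. The
Hessian error in Theorem~\ref{th:rates}(c) then has order $H^2$.
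\hfill$\square$
\end{remark}

\begin{remark}[Origin of the Logarithm]
Suppose that the learner has $A$ actions and $\varrho_\theta>0$. If an
action of probability $p$ has score $|z|>2/\varrho_\theta$, then positivity
at distance $2/|z|$, as in~\eqref{eq:taylor} below, gives
$pz^2\le L_\theta$. The conditional variance of $z_t$ is therefore at most
$F_\theta=2C_\theta/\varrho_\theta+AL_\theta$. The orthogonality argument
of~\cite{ygl} then yields
\[
\E|\Phi_{\T,n}(z)|\le F_\theta\sqrt{2(n-\T)(n+\T-1)} .
\]
Approaching~\eqref{eq:asH} thus requires a number of actions of order at
least $\ln H$. \hfill$\square$
\end{remark}

\subsection{Sensitivity Error with a Learned Critic}\label{sub:sens}
The estimator implemented in~\cite{ssw} replaces $V_\T$
in~\eqref{eq:frozen} by a critic $\widehat V$ and averages over $N$
independent initial states. Denote its outputs by $\widetilde\bH$ and
$\widetilde\bM$. Assume that $\widehat V$ is independent of these samples
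and that $\|\widehat V-V_\T\|_\infty\le\delta_V$. For $\alpha\in(0,1)$,
$d=d_\theta+d_\kappa$ and $\bullet\in\{\bH,\bM\}$, define
\begin{align*}
B_\bullet&=R\sum_{n=1}^{\T}\gamma^{n-1}D_\bullet(0,n)
  +\gamma^\T\|\widehat V\|_\infty D_\bullet(0,\T),\\
E_\bullet&=\varepsilon_\bullet+\gamma^\T\delta_VD_\bullet(0,\T)
  +B_\bullet\sqrt{32\ln(3d/\alpha)/N}.
\end{align*}

\begin{corollary}[Sensitivity Error]
Under Assumptions~\ref{as:reg}--\ref{as:ball}, with probability at least
$1-\alpha$, we have $\|\widetilde\bH-\bH\|_2\le E_\bH$ and
$\|\widetilde\bM-\bM\|_2\le E_\bM$. If
$E_\bH<\lambda:=\lambda_{\min}(-\bH)$, then on this event
$\widetilde\bS=-\widetilde\bH^{-1}\widetilde\bM$ exists and
\[
\|\widetilde\bS-\bS\|_2\le\frac{E_\bM+E_\bH\|\bS\|_2}{\lambda-E_\bH}.
\]
With an exact critic and exact expectations, these bounds hold
deterministically with $E_\bullet=\varepsilon_\bullet$.
\end{corollary}

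\begin{proof}
The critic changes~\eqref{eq:frozen} by
$\gamma^\T\E_{\theta,\kappa}(\widehat V-V_\T)(s_\T)$. Lemma~\ref{lem:stage}
at depth zero bounds the derivatives of this term by
$\gamma^\T\delta_VD_\bullet(0,\T)$. Started from a single state, the same
lemma bounds each sampled matrix by $B_\bullet$.

We use the matrix Hoeffding inequality~\cite[Theorem~1.3]{tropp} in its
rectangular form: the average of $N$ independent centered $d_1\times d_2$
matrices of norm at most $c$ has norm at least $t$ with probability at most
$(d_1+d_2)\exp(-Nt^2/(8c^2))$. Take $c=2B_\bullet$ and a union bound. The
last claim follows, as in~\cite{ssw}, from
\[
\widetilde\bH(\widetilde\bS-\bS)=(\bM-\widetilde\bM)+(\bH-\widetilde\bH)\bS
\]
and $\|\widetilde\bH^{-1}\|_2\le(\lambda-E_\bH)^{-1}$.
\end{proof}

\section{Example}
The defender in the pursuit--evasion game of~\cite{ssw} plays a mixture
$(1-\kappa)\psi_0+\kappa\psi_1$. For any such mixture with $0<\ko<1$, we may
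take $C_\kappa=2$, $L_\kappa=0$ and $\varrho_\kappa=\min\{\ko,1-\ko\}$. At
$\ko=0.7$, the extremal score equals $\pm10/3$ with probability $0.3$ each,
and is zero otherwise. Hence $K_\kappa(n)\le\sqrt{20n/3}$.

Let the learner use a log-linear softmax policy with features of norm at
most one. Its score has variance at most one, and
$\partial_u^2\pi=\pi(z^2-\E z^2)$. We may therefore take $C_\theta=1$,
$C_{\theta\theta}=L_\theta=2$ and $\varrho_\theta=\infty$. Then $\tau=1/2$
and $w=0$, so~\eqref{eq:K} gives $K_\theta(n)\le\sqrt n\,(1+\sqrt{\ln n})$.

For $H=60$, $\T=1$ and $\gamma=1$, the earlier bound is
$\eta_\bM=147{,}500R$. Since $D_\bM(1,n)\le K_\theta(n)K_\kappa(n)+2$,
Theorem~\ref{th:exact} gives $\varepsilon_\bM<14{,}400R$. The same estimator
is thus certified to be more than ten times as accurate, and the ratio grows
like $H/\sqrt{\ln H}$.

\section{Conclusion}
The worst-case error of finite-depth differentiation is the expected
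absolute value of an explicit polynomial in independent Pareto-tailed
variables, summed over stages, plus a diagonal term for the Hessian. The
bounds of~\cite{ssw} are the endpoint at radius zero. Positive curvature
radii remove one power of the horizon, up to a logarithm that is necessary.
\textit{Limitations:} The extremal models have state spaces that grow
exponentially with the horizon, so particular models may have much smaller
errors. The exact constant for a prescribed number of actions remains open.
We do not claim that the sensitivity bound is sharp, or that the exact
errors are monotone in $\T$. Their maxima over all depths at least $\T$ are
monotone and are still bounded by $\eta_\bH$ and $\eta_\bM$.

\appendix
\subsection*{Proof of Lemma~\ref{lem:omit}}
The law of the first $n$ transitions is a product of $n$ policy factors and
$n$ transition factors. Expand each second derivative by the product rule.
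The derivative of $F^{(\T)}$ contains exactly the terms whose differentiated
factors all precede stage $\T$. A factor differentiated once equals that
factor times its score, which produces $\Phi_{\T,n}$ and $\Psi_{\T,n}$. In
the remaining $n-\T$ omitted terms, a single policy factor is differentiated
twice. Their sum is $\Delta$. Each is at most $\|f\|_\infty C_{\theta\theta}$
in absolute value, and equals $\E[f\nu_t]$ when the policy is positive.

\subsection*{Proof of Lemma~\ref{lem:dom}}
Since $\ddot p_x$ has total mass zero, $|\ddot p_x(B)|\le L/2$ for every
event $B$. For $c>1/\varrho$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
0\le p_{-1/c}(B)\le p_0(B)-\frac{\dot p_0(B)}{c}+\frac{L}{4c^2}.
\end{equation}
Taking $B=\{z>c\}$ yields $\E(z-c)_+\le L/(4c)$. Reversing the curve gives
the same bound for $-z$. Direct integration shows that
$\E(\zeta-c)_+=L/(4c)$ for $c\ge1/\tau$. Both variables are centered, so by
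continuity
\begin{equation}\label{eq:abs}
\E|z-c|\le\E|\zeta-c|
\end{equation}
for all $|c|\ge1/\tau$.

The left side of~\eqref{eq:abs} is convex in $c$. If $\zeta$ has no atom at
zero, the right side is affine on $[-1/\tau,1/\tau]$, so~\eqref{eq:abs}
extends to this interval. Otherwise $w=\tau(C-L\tau)$, and so
$\E|\zeta|=C\ge\E|z|$. Then~\eqref{eq:abs} holds at $c=0$, and the right
side is affine on each half of the interval. Hence~\eqref{eq:abs} holds for
all $c$. Every convex Lipschitz function is an affine function plus a
nonnegative mixture of the functions $x\mapsto|x-c|-|c|$, which completes
the proof.

\subsection*{Proof of Lemma~\ref{lem:real}}
Put $\delta=\tau/k$. For $j=2,\dots,k$, choose a continuous function
$\beta_j:\mathbb R\to[0,1]$ supported in $[(j-1)\delta,j\delta]$, with
integral at least $(1-1/k)\delta$. Define
\begin{align*}
g_j(x)&=\sgn(x)\,\frac L2\int\min\{|x|,t\}\,\beta_j(t)\,dt,\\
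c_j&=\frac L2\int t\,\beta_j(t)\,dt .
\end{align*}
Then $g_j$ is odd and $C^2$, with $|g_j|\le c_j$ and
$|g_j''(x)|=\frac L2\beta_j(|x|)$.

For each $j$, take two outcomes with probabilities $c_j\pm g_j(x)$. If
$w>0$, so that $\tau=\varrho$, add two outcomes with probabilities
$\frac w2(1\pm x/\tau)$. These outcomes have a constant total mass of at
most $L\tau^2/2+w\le1$. One last outcome takes the rest, and outcomes of
zero mass are discarded. Let $\iota$ exchange the members of each pair.

The interiors of the supports of the $\beta_j$ are disjoint. Therefore
$\|\ddot p_x\|_1\le L$, and $\ddot p_x=0$ for $|x|\le\delta$. Also,
\[
\|\dot p_0\|_1=L\sum_j\int\beta_j+\frac w\tau\le\E|\zeta|\le C,
\]
and $\|\dot p_0\|_1\to\E|\zeta|$. The $j$th pair has mass $2c_j$ and scores
$\pm1/t_j$, where $t_j=\int t\beta_j/\int\beta_j$ lies in
$[(j-1)\delta,j\delta]$. The measure with mass $2c_j$ at each $t_j$
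converges weakly to $Lt\,dt$ on $(0,\tau)$. Its limit maps under
$t\mapsto1/t$ to the density $Lx^{-3}$ on $(1/\tau,\infty)$. The linear pair
has scores $\pm1/\tau$, and the last outcome has score zero. This proves
convergence in law.

\subsection*{Proof of Lemma~\ref{lem:stage}}
Suppose first that both radii are positive. List the scores in time order as
$x_1,\dots,x_{2n}$, and let $\xi_1,\dots,\xi_{2n}$ be the corresponding
variables $\zeta_t,\omega_t$, independent of the trajectory. By
Lemma~\ref{lem:dom}, the conditional law of $x_i$ given the past is below
that of $\xi_i$ in the convex order. Let $\Gamma$ be $|\Phi_{\T,n}|$ or
$|\Psi_{\T,n}|$, and define
\[
\Gamma_i(x_1,\dots,x_i)=\E_\xi\,\Gamma(x_1,\dots,x_i,\xi_{i+1},\dots,\xi_{2n}).
\]
Both polynomials are affine in each variable separately. Thus $\Gamma_i$ is
convex and Lipschitz in its last argument, and
\[
\E\,\Gamma_i(x_1,\dots,x_i)\le\E\,\Gamma_{i-1}(x_1,\dots,x_{i-1}).
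\]
Backward induction gives $\E\,\Gamma(x)\le\E\,\Gamma(\xi)$. For
$\Phi_{\T,n}$, this argument uses only $\varrho_\theta>0$.

If $\varrho_\theta=0$, successive conditioning gives
$\E|z_iz_j|\le C_\theta^2$ for $i\ne j$, which yields~\eqref{eq:DH0}. If
both radii vanish, we likewise have $\E|z_iy_j|\le C_\theta C_\kappa$ for
all $i,j$. If only $\varrho_\kappa$ vanishes, write
\[
\Psi_{\T,n}(z,y)=\sum_{j<\T}y_j\sum_{i=\T}^{n-1}z_i
+\sum_{j=\T}^{n-1}y_j\sum_{i<n}z_i,
\]
and apply the backward induction to the absolute value of each summand in
$j$. At the step of $y_j$, the integrand is $|y_j|$ times a nonnegative
function of the past, so $|y_j|$ may be replaced by $C_\kappa$. This
gives~\eqref{eq:DM0}. The case in which only $\varrho_\theta$ vanishes is
the same with the two scores exchanged.

Finally, insert these estimates into Lemma~\ref{lem:omit} and take the
supremum over unit $u$ and $v$. The Hessian error is symmetric, so its
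quadratic form determines its spectral norm.

\end{document}
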